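# Sign Splitting, Max Pooling and Robustness: How Far Sparse Inputs Can Be Compressed in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many features a neural network needs in order to be robust and discriminative on all $k$-sparse inputs in $\mathbb R^n$, when distances are measured in the maximum norm. In the $\ell_1$ and $\ell_2$ norms, $O(k\log(en/k))$ features give constant distortion. We prove that in the maximum norm no map achieves this, however nonlinear it is. For $n=k^2$, every fixed distortion $D\ge8$ and large $k$, at least $k^{1+D^{-O(D)}}$ features are necessary. Conversely, a sign splitter followed by a chain of pooling blocks attains distortion $D$ with $O(k^{1+e^{-\Omega(D)}}\log n)$ features, and it has a Lipschitz decoder. At nearly linear width, the optimal distortion is of order $\log\log k$, up to a factor $\log\log\log k$. The lower bound combines Brouwer's fixed point theorem with an isoperimetric inequality.

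## I. Introduction

A useful feature vector changes little under noise and keeps different inputs apart. Venkitaraman, Javid and Chatterjee [1] expressed these requirements as upper and lower Lipschitz bounds. Their R3Net obtains both in the Euclidean norm by chaining restricted isometries, sign splitters and rectified linear units (ReLU). Restricted isometries compress $k$-sparse vectors in $\mathbb R^n$ to $O(k\log(en/k))$ coordinates in $\ell_2$ [2] and in $\ell_1$ [3]. For the other finite $p$, linear maps need about $k^p$ coordinates [4]. Nonlinear Lipschitz encoders and decoders are studied in [5], where the Hilbert space case is settled and other norms are singled out as a central question.

The maximum norm is a standard model of adversarial noise, and architectures have been designed to be Lipschitz in it [6]. The closest earlier result on compression in this norm is due to Silwal, Woodruff and Zhang [7]. They use max pooling to embed a finite set $X$ of nonnegative $k$-sparse vectors isometrically in $O(k\log|X|)$ dimensions. For all sparse vectors at once, pooling over a cover-free family [8] gives dimension $O(k^2\log n)$. Embeddings of general finite sets [9], [10] use a dimension polynomial in the number of points, which is exponential in $k$ for a net of sparse vectors. For arbitrary maps with large constant distortion, the only lower bound we know of is the packing bound, of order $k\log(en/k)$.

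In this article, we show that neither the linear nor the quadratic dependence on $k$ is correct. The exponent of $k$ exceeds one at every fixed distortion, and it tends to one almost exactly exponentially in the distortion. The main contribution is the lower bound, Theorem 2, which assumes nothing about architecture, depth or training. Theorem 1 gives a network that nearly matches it, and Theorem 3 states the resulting trade-off.

Several ingredients have precedents. Sending collisions to a smaller table is the idea of multilevel hashing [11], and expanders are used to control false positives in [12]. Property 2 below is a standard influence bound; see [13]. Property 3 is a variant of the inequality of Andoni, Croitoru and Pătraşcu [14], who used it to explain the doubly logarithmic factor in Indyk's nearest neighbor algorithm [15]. The layered inputs in Section V were suggested by a lower bound for distributed coloring [16].

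### A. Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the maximum norm and $\|\cdot\|_\rho$ the $\ell_\rho$ norm. Lipschitz constants refer to the maximum norm. The set of vectors in $\mathbb R^n$ with at most $k$ nonzero entries is $\Sigma_k$, and $e_i$ is the $i$th basis vector.

Inequalities, maxima ($\vee$) and minima ($\wedge$) of vectors are componentwise, and an empty maximum is zero. The ReLU is $x^+=x\vee0$. The vector $z^{i\to s}$ is $z$ with its $i$th entry replaced by $s$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Robustness and Discrimination in the Maximum Norm

Let $F:\mathbb R^n\to\mathbb R^m$ be a feature map. We call $m$ its *width*. The map is *robust* if
$$\|F(x)-F(y)\|\le\|x-y\|\qquad(x,y\in\mathbb R^n).\tag{1}$$
It is *discriminative with distortion $D$* if
$$\|F(x)-F(y)\|\ge\frac1D\|x-y\|\qquad(x,y\in\Sigma_k).\tag{2}$$
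Let $m^*(n,k,D)$ be the least width for which (1) and (2) can both hold.

By McShane's theorem, a real 1-Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applying this to each feature shows that $m^*(n,k,D)$ is also the least $m$ for which $(\Sigma_k,\|\cdot\|)$ embeds into $\ell_\infty^m$ with distortion $D$.

## III. Single Block Construction

### A. Linear weights and pooling: Properties and a limitation

The sign splitter $x\mapsto(x^+,(-x)^+)$ is 1-Lipschitz and preserves sparsity. Subtracting its two halves is a 2-Lipschitz left inverse. The block of [1] applies it after a weight matrix. In the maximum norm, such a block compresses very little.

**Property 1.** *Let $W$ have $M$ rows, and suppose that $x\mapsto((Wx)^+,(-Wx)^+)$ satisfies (1) and (2) with $D<k$. Then $M\ge n/D$.*

*Proof.* Taking $y=0$ gives $\|x\|/D\le\|Wx\|\le\|x\|$ on $\Sigma_k$. Hence every column has an entry of magnitude at least $1/D$. A row has at most $D$ such entries, since otherwise a sign vector with $\lfloor D\rfloor+1\le k$ nonzero entries violates the upper bound. ∎

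We therefore split signs first and then pool. Consider a bipartite graph with $N$ inputs and $M$ cells, in which input $i$ is joined to a set $\Gamma(i)$ of $d$ cells. Put $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$. For $x\in\mathbb R^N$ with $x\ge0$, and for $u\in\mathbb R^M$, define
$$(Px)_j=\max_{i:\,j\in\Gamma(i)}x_i,\qquad (P^*u)_i=\min_{j\in\Gamma(i)}u_j.$$
The *shadow* of $x$ is the vector
$$s(x)_i=\min_{j\in\Gamma(i)}\ \max_{i'\ne i:\,j\in\Gamma(i')}x_{i'}.$$
Separating $x_i$ from the other entries in each of its cells gives
$$P^*Px=x\vee s(x).\tag{3}$$

Thus pooling cannot see an entry that lies below its shadow. To rule this out for all $k$-sparse inputs, the sets $\Gamma(i)$ must form a cover-free family, which forces $M\ge c\min(N,k^2)$ [8].

### B. Removing the limitation

The remedy is to record the pooled shadow as well, and to forward the hidden part of the input. Our block computes
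$$u=Px,\qquad v=Ps(x),\qquad x'=x\wedge P^*v.\tag{4}$$
The vectors $u$ and $v$ are features, and $x'$ is the input of the next block.

The graph is a *$(K,\delta)$-expander* if $|\Gamma(S)|\ge(1-\delta)d|S|$ whenever $|S|\le K$. For $1\le K\le N$ and $0<\delta<1$, there is such a graph with
$$M\le C\delta^{-2}K\log(eN/K).\tag{5}$$
For $K\le N/2$ a random graph works [3]. For larger $K$ we can give each input its own cell.

**Proposition 1.** *The map $x\mapsto(u,v,x')$ is 1-Lipschitz on nonnegative vectors, and*
$$x=x'+(P^*u-P^*v)^+.\tag{6}$$
*Suppose that the graph is a $(2\kappa,\delta)$-expander with $\delta\le1/4$, and that $x$ has at most $\kappa$ nonzero entries. Then $x'$ has at most $8\delta\kappa$ nonzero entries.*

*Proof.* Each output is built from entries of $x$ and the constant $0$ by maxima and minima, so it is 1-Lipschitz.

Put $b=P^*v$. Applying (3) to $s(x)$ gives $b\ge s(x)$. Applying it to $x$ then gives $x\vee b=P^*u\vee b$. Therefore
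$$x-x\wedge b=(x\vee b)-b=(P^*u-b)^+,$$
which is (6).

For a set $A$ of inputs, let $\bar A=\{i:\Gamma(i)\subseteq\Gamma(A)\}$. If $|A|\le\kappa$, then $|\bar A|\le2|A|$. This is clear for empty $A$. Otherwise, a subset of $\bar A$ of size $2|A|$ would have at most $d|A|$ neighbors, contrary to expansion.

Let $S$ and $Z$ be the supports of $x$ and $s(x)$. Then $Z\subseteq\bar S$, and every cell of an element of $Z$ has at least two neighbors in $\bar S$. The number of edges from $\bar S$ to such cells is at most
$$2\big(d|\bar S|-|\Gamma(\bar S)|\big)\le2\delta d|\bar S|.$$
Hence $|Z|\le4\delta\kappa\le\kappa$. The support of $x'$ lies in $\bar Z$, which has at most $8\delta\kappa$ elements. ∎

## IV. Block Chain Construction

Each block receives a sparser input than its predecessor. It can therefore afford a better expander, and the sparsity falls doubly exponentially along the chain.

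**Theorem 1.** *Let $1\le k\le n$ and $R\ge2$, and put*
$$L=1+\Big\lfloor\log_{5/4}\Big(1+\frac{\log k}{\log R}\Big)\Big\rfloor.$$
*There are ReLU networks $F:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^m\to\mathbb R^n$, of size polynomial in $n$ and $m$, such that:*

*(a) $m\le CRk\log(en/k)$;*

*(b) $F$ is 1-Lipschitz and $G$ is $4L$-Lipschitz;*

*(c) $G(F(x))=x$ for all $x\in\Sigma_k$.*

*In particular, $F$ satisfies (1) and (2) with $D=4L$.*

*Proof.* Put
$$\lambda_l=R^{(5/4)^l},\qquad \kappa_l=Rk/\lambda_l,\qquad \delta_l=\lambda_l^{-1/4}/8.$$
Then $\kappa_0=k$ and $\kappa_{l+1}=8\delta_l\kappa_l$, and $L$ is the first index with $\kappa_L<1$.

Let $x^{(0)}=(x^+,(-x)^+)\in\mathbb R^{2n}$. For $0\le l<L$, apply the block (4) to $x^{(l)}$, using a $(2\kappa_l,\delta_l)$-expander on $2n$ inputs. Call its outputs $u^{(l)},v^{(l)},x^{(l+1)}$. Let $F(x)$ list all the vectors $u^{(l)}$ and $v^{(l)}$. By Proposition 1, $F$ is 1-Lipschitz.

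If $x\in\Sigma_k$, then $x^{(l)}$ has at most $\kappa_l$ nonzero entries, so $x^{(L)}=0$. Summing (6) gives
$$x^{(0)}=\sum_{l<L}\big(P_l^*u^{(l)}-P_l^*v^{(l)}\big)^+.$$
The right side defines a $2L$-Lipschitz map on all of $\mathbb R^m$. Subtracting its two halves gives $G$, which proves (b) and (c).

By (5),
$$m\le C\sum_{l<L}\lambda_l^{1/2}\kappa_l\log\frac{en}{\kappa_l}\le CRk\log\frac{en}k\sum_{l\ge0}\frac{1+\log\lambda_l}{\lambda_l^{1/2}}.$$
The last sum is bounded by an absolute constant because $\lambda_l\ge2^{(5/4)^l}$. This proves (a).

Finally, the identities $a\vee b=a+(b-a)^+$, $a\wedge b=a-(a-b)^+$ and $a=a^+-(-a)^+$ turn both maps into ReLU networks of polynomial size. ∎

**Remark 1 (Effect of noise).** For arbitrary $x\in\mathbb R^n$ and feature noise $w\in\mathbb R^m$, parts (b) and (c) give
$$\|G(F(x)+w)-x\|\le(4L+1)\min_{y\in\Sigma_k}\|x-y\|+4L\|w\|.$$
With $R=2$, the width is $O(k\log(en/k))$ and $L=O(\log\log k)$ for large $k$.

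## V. A Limit for Every Architecture

In Theorem 1, each block adds a constant to the distortion. We now show that a loss of this kind is unavoidable. Throughout this section, $t\ge8$ is an integer, and
$$\eta=\frac1t,\qquad \alpha=1-\frac1{2t},\qquad \rho=\frac1\alpha.$$

### A. Two properties of the maximum norm

The first property says that one robust feature cannot respond to many coordinates at a random input. For $f:[0,1]^n\to\mathbb R$, write
$$\Delta_if(z)=|f(z^{i\to1})-f(z^{i\to0})|.$$

**Property 2.** *If $f$ is 1-Lipschitz and $z$ is uniform on $\{0,\eta,\dots,1-\eta\}^n$, then*
$$\sum_{i=1}^n\mathbb E\,(\Delta_if(z)-2\eta)^+\le1.$$

*Proof.* Add to $z$ an independent uniform point of $[0,\eta]^n$. The sum $\zeta$ is uniform on $[0,1]^n$, and $\Delta_if(z)\le\Delta_if(\zeta)+2\eta$. Integration along coordinate $i$ gives $\mathbb E\Delta_if(\zeta)\le\mathbb E|\partial_if(\zeta)|$. By Rademacher's theorem and the Lipschitz bound, $\sum_i|\partial_if|\le1$ almost everywhere. ∎

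The second property says that a rare event becomes much more likely when every coordinate may move by one step. Call a law *admissible* if it is of one of two kinds:

- uniform on $\{0,\dots,t-1\}$;
- *geometric with ratio* $\theta\in(0,1/2]$, meaning that it is supported on $\{0,\dots,2t\}$ with $\Pr(\xi\ge s)=\theta^s$ for $0\le s\le2t$.

For a subset $A$ of a product of such ranges, let $\mathcal N(A)$ be the set of points of the product within distance $1$ of $A$.

**Property 3.** *For every finite product of admissible laws and every event $A$,*
$$\Pr(\mathcal N(A))\ge\Pr(A)^\alpha.$$

*Proof.* First take one coordinate with law $\nu$. We may assume that $A$ is neither empty nor the whole range. Put $a=\nu(A)$. If $\nu$ is uniform, then
$$\nu(\mathcal N(A))\ge a+1/t\ge\alpha a+(1-\alpha)\ge a^\alpha.$$

Now let $\nu$ be geometric. Every atom has mass at least $\theta^{2t}$, so $a\ge\theta^{2t}$. If $s=\min A\ge1$, then $a\le\theta^s$, and
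$$\nu(\mathcal N(A))\ge a+\theta^{s-1}(1-\theta)\ge a/\theta\ge a^\alpha.$$
If $0\in A$, let $s$ be the first point outside $A$. It belongs to $\mathcal N(A)$ and has mass at least $\theta^s/2\ge(1-a)/2$. Hence
$$\nu(\mathcal N(A))\ge(1+a)/2\ge\sqrt a\ge a^\alpha.$$

For several coordinates we use induction. Let $\nu$ be the law of the last coordinate, and let $f(s)$ be the $\alpha$th power of the probability of the slice of $A$ at $s$. Then
$$\begin{aligned}
\Pr(\mathcal N(A))&\ge\mathbb E_{s\sim\nu}\max_{|s'-s|\le1}f(s')=\int_0^\infty\nu\big(\mathcal N(\{f>\tau\})\big)\,d\tau\\
&\ge\int_0^\infty\|\mathbf 1_{\{f>\tau\}}\|_{L^\rho(\nu)}\,d\tau\ \ge\ \|f\|_{L^\rho(\nu)}=\Pr(A)^\alpha.
\end{aligned}$$
The three inequalities are, in order, the induction hypothesis, the one-dimensional case and Minkowski's inequality. ∎

### B. Construction of an undetected change

**Theorem 2.** *Let $t\ge8$ be an integer and let $R\ge2$. Suppose that*
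$$m\le Rk,\qquad k\ge R^{(31t)^t},\qquad n\ge4t(t+1)m.$$
*Then, for every 1-Lipschitz map $F:\Sigma_k\cap[0,1]^n\to\mathbb R^m$, there are $x$ and $i$ such that $x$ and $x+e_i$ both lie in $\Sigma_k\cap[0,1]^n$ and*
$$\|F(x+e_i)-F(x)\|<7/t.$$

The idea is to test each coordinate $i$ at its own random sparse input, and to record in a matrix $Q$ how often feature $j$ responds. We choose the inputs so that coordinates which rely on the same feature are often tested at nearly the same point. Property 2 then limits their responses. The inputs depend on $Q$, and $Q$ depends on the inputs, so we take a fixed point.

*Proof.* By setting the remaining coordinates to zero, we may assume that $n=4t(t+1)m$. Extend each feature $F_j$ to a 1-Lipschitz function on $[0,1]^n$. Define
$$B_0=R^{2t},\qquad B_{h+1}=B_h^{31t},\qquad \varepsilon_h=B_h^{-15t},\qquad M_l=t\prod_{h<l}B_h^4.$$
These numbers satisfy
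$$M_0=t,\qquad M_{h+1}\le B_h^6,\qquad \sum_{h\ge0}\frac1{B_h}\le\frac2{B_0}\le\frac14,\tag{7}$$
and
$$\sum_{h<t}B_h\le2B_{t-1}\le\frac k2,\qquad \frac{2n}{B_0}\le\frac k8.\tag{8}$$
The last inequality uses $m\le Rk$ and $64t(t+1)\le2^{2t-1}$.

*Step 1: Thinning a matrix.* Let $Q\in[0,1]^{n\times m}$ be arbitrary. We define matrices $U^{(t)},\dots,U^{(0)}$, and write $r_i^{(h)}$ and $c_j^{(h)}$ for the row and column sums of $U^{(h)}$. Start with $U^{(t)}=Q$. For $h=t-1,\dots,0$, put
$$\begin{aligned}
V^{(h)}_{ij}&=\Big(U^{(h+1)}_{ij}-\varepsilon_h\big(r_i^{(h+1)}+c_j^{(h+1)}\big)\Big)^+,\\
U^{(h)}_{ij}&=\big(V^{(h)}_{ij}-\varepsilon_h\big)^+,\\
W^{(h)}_{ij}&=\min\big(1,V^{(h)}_{ij}/\varepsilon_h\big).
\end{aligned}$$
All these matrices depend continuously on $Q$. They have three further properties.

(i) Each row and each column of $W^{(h)}$ has at most $1/\varepsilon_h$ nonzero entries. Indeed, at a nonzero entry, $U^{(h+1)}_{ij}$ exceeds an $\varepsilon_h$ fraction of both its row sum and its column sum.

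(ii) We have $0\le U^{(h+1)}_{ij}-U^{(h)}_{ij}\le\varepsilon_h\big(1+r_i^{(h+1)}+c_j^{(h+1)}\big)$.

(iii) If $U^{(l)}_{ij}>0$, then $W^{(h)}_{ij}=1$ for all $l\le h<t$. This holds because $U^{(h)}_{ij}\ge U^{(l)}_{ij}>0$ forces $V^{(h)}_{ij}>\varepsilon_h$.

*Step 2: The test inputs.* Define vectors $\sigma^{h,i}\in[0,1]^n$, for $0\le h\le t$ and $i\in[n]$, by
$$\sigma^{0,i}=e_i,\qquad \sigma^{h+1,i}=\max_{j\in[m],\,i'\in[n]}W^{(h)}_{ij}W^{(h)}_{i'j}\,\sigma^{h,i'}.\tag{9}$$
By (i) and induction, $\sigma^{h,i}$ has at most $B_h$ nonzero entries, since $B_h\varepsilon_h^{-2}\le B_{h+1}$.

For $i\in[n]$ and $0\le h<t$, let $\xi_{ih}$ be independent geometric variables with ratio $B_h^{-2/t}\le1/2$. Put $a_{ih}=(\eta\xi_{ih}-1)^+\in[0,1]$. Then
$$\Pr(a_{ih}>0)\le B_h^{-2},\qquad \Pr(a_{ih}=1)=B_h^{-4}.\tag{10}$$
Define a private vector for each coordinate, a common background, and their maximum:
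$$\gamma^i=\max_{h<t}(1-h\eta)\sigma^{h,i},\qquad b=\max_{i\in[n],\,h<t}a_{ih}(1-h\eta)\sigma^{h,i},\qquad y^i=\gamma^i\vee b.$$
The $i$th entry of $y^i$ equals $1$. Also, $y^i$ does not depend on the variables $(a_{ih})_{h<t}$, because $\gamma^i$ dominates their contribution to $b$.

Let $z$ be uniform on $\{0,\eta,\dots,1-\eta\}^n$, independently of everything else. The response of feature $j$ to coordinate $i$ is
$$\Phi_{ij}=\big|F_j(z^{i\to1}\wedge y^i)-F_j(z^{i\to0}\wedge y^i)\big|.$$

*Step 3: The fixed point.* Let $\varphi(s)=\min(1,(ts-4)^+)$. The probability space is finite and does not depend on $Q$, and each value of $\Phi_{ij}$ is continuous in $Q$. Hence
$$Q\mapsto\big(\mathbb E\varphi(\Phi_{ij})\big)_{i,j}$$
is a continuous map from $[0,1]^{n\times m}$ to itself. By Brouwer's theorem, we may fix $Q$ so that
$$Q_{ij}=\mathbb E\varphi(\Phi_{ij})\qquad\text{for all }i,j.\tag{11}$$

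*Step 4: Column sums.* We claim that
$$c_j^{(l)}\le M_l\qquad(j\in[m],\ 0\le l\le t).\tag{12}$$
Fix $j$ and $l$. Let $A=\{i:U^{(l)}_{ij}>0\}$, which is a deterministic set. Consider its random subset
$$A'=\{i\in A:\ a_{ih}=1\text{ for all }h<l\}.$$

Take $i,i'\in A'$. For $h<l$, we have $(1-h\eta)\sigma^{h,i'}\le b$. For $l\le h<t$, (iii) and (9) give $\sigma^{h,i'}\le\sigma^{h+1,i}$, and therefore
$$(1-h\eta)\sigma^{h,i'}\le(1-(h+1)\eta)\sigma^{h+1,i}+\eta\mathbf 1\le\gamma^i+\eta\mathbf 1.$$
This includes $h=t-1$, where the coefficient of $\sigma^{t,i}$ is zero. It follows that $y^{i'}\le y^i+\eta\mathbf 1$. By symmetry, $\|y^i-y^{i'}\|\le\eta$.

Condition on all the variables $\xi_{ih}$. If $A'$ is nonempty, choose $i_0\in A'$ and put $f(z)=F_j(z\wedge y^{i_0})$. This function is 1-Lipschitz, and $\Phi_{ij}\le\Delta_if(z)+2\eta$ for every $i\in A'$. Property 2 gives
$$\sum_{i\in A'}\mathbb E_z\,\varphi(\Phi_{ij})\le t\sum_{i=1}^n\mathbb E_z(\Delta_if(z)-2\eta)^+\le t.$$
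The left side is also at most $t$ when $A'$ is empty.

For $i\in A$, the event $\{i\in A'\}$ depends only on $(a_{ih})_{h<l}$, so it is independent of $\Phi_{ij}$. Taking expectations and using (10) and (11), we get
$$\Big(\prod_{h<l}B_h^{-4}\Big)\sum_{i\in A}Q_{ij}\le t.$$
Since $U^{(l)}\le Q$, this proves (12).

*Step 5: A coordinate with weak responses.* By (12),
$$\sum_{i=1}^n\sum_{l=0}^t\frac{r_i^{(l)}}{M_l}\le(t+1)m=\frac n{4t}.$$
Fix $i$ for which the inner sum is at most $1/(4t)$. Then $r_i^{(0)}\le1/4$, and $r_i^{(l)}\le M_l$ for every $l$.

Row $i$ of $U^{(h+1)}-U^{(h)}$ has $\ell_1$ norm at most $M_{h+1}$. By (ii) and (12), its maximum norm is at most $3\varepsilon_hM_{h+1}$. The inequality $\|w\|_\rho\le\|w\|_1^{\alpha}\|w\|^{1-\alpha}$ bounds its $\ell_\rho$ norm by
$$M_{h+1}(3\varepsilon_h)^{1/(2t)}\le B_h^6B_h^{-7}=1/B_h.$$
Now $Q=U^{(0)}+\sum_{h<t}(U^{(h+1)}-U^{(h)})$. The triangle inequality and (7) give
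$$\Big(\sum_{j=1}^mQ_{ij}^\rho\Big)^{1/\rho}\le\frac14+\sum_{h<t}\frac1{B_h}\le\frac12.\tag{13}$$

*Step 6: All features at once.* The variables $\xi_{i'h}$ and $tz_{i'}$ are independent and admissible. If each of them changes by at most $1$, then $z$ and $y^i$ each move by at most $\eta$. Both arguments of $F_j$ in $\Phi_{ij}$ then move by at most $\eta$, so $\Phi_{ij}$ changes by at most $2\eta$. Thus
$$\mathcal N(\{\Phi_{ij}\ge7\eta\})\subseteq\{\Phi_{ij}\ge5\eta\}.$$
The event on the right has probability at most $Q_{ij}$, by (11). Property 3 and (13) now give
$$\Pr\Big(\max_j\Phi_{ij}\ge7\eta\Big)\le\sum_{j=1}^mQ_{ij}^\rho\le\frac12.$$

It remains to check sparsity. By (8), $\gamma^i$ has at most $k/2$ nonzero entries. By (7), (8) and (10), the expected number of nonzero entries of $b$ is at most
$$n\sum_{h<t}B_h^{-2}B_h\le k/8.$$
By Markov's inequality, $b$ has more than $k/2$ nonzero entries with probability at most $1/4$.

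Hence there is an outcome in which $y^i\in\Sigma_k$ and $\Phi_{ij}<7\eta$ for all $j$. Take $x=z^{i\to0}\wedge y^i$. Then $x+e_i=z^{i\to1}\wedge y^i$, and this pair has the required properties. ∎

### C. Width–distortion relation

**Theorem 3.** *Let $n\ge k^2$.*

*(a) For every $D\ge8$ and all $k\ge k_0(D)$,*
$$k^{1+D^{-CD}}\le m^*(n,k,D)\le Ck^{1+Ce^{-cD}}\log n.$$

*(b) For all large $k$, every map that satisfies (1) and (2) with $m\le k\,e^{\sqrt{\log k}}$ has*
$$D\ge c\,\frac{\log\log k}{\log\log\log k}.$$
*There is a ReLU network with $m\le Ck\log(en/k)$ that satisfies (1) and (2) with $D\le C\log\log k$.*

*Proof.* For the lower bound in (a), take $t=\lceil7D\rceil$ and $R=k^{(31t)^{-t}}$. For large $k$, we have $R\ge2$ and $n\ge4t(t+1)Rk$. If $m\le Rk$, Theorem 2 contradicts (2). The bound follows because $(31t)^{-t}\ge D^{-CD}$.

For the upper bound in (a), put
$$L_0=\lfloor D/4\rfloor,\qquad \beta=\big((5/4)^{L_0-1}-1\big)^{-1}\le Ce^{-cD}.$$
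Theorem 1 with $R=\max(2,k^\beta)$ has $L\le L_0$, and hence distortion at most $D$.

For (b), apply Theorem 2 with $R=e^{\sqrt{\log k}}$ and the largest $t$ such that $(31t)^t\le\sqrt{\log k}$. For large $k$ its hypotheses hold, and $t\ge c\log\log k/\log\log\log k$. It gives $D>t/7$. The last assertion is Theorem 1 with $R=2$. ∎

**Remark 2 (Bottleneck layers).** Suppose that a network reconstructs all $k$-sparse inputs and has a hidden layer of width $m$ through which all information passes. Under the hypotheses of Theorem 2, the Lipschitz constants of the parts before and after that layer have product greater than $t/7$. This holds whatever the depth, the other widths and the activation functions.

**Remark 3 (Tightness of bounds).** The two bounds do not match exactly. They differ by a factor $\log\log\log k$ in (b), which corresponds to the difference between $D^{-CD}$ and $e^{-cD}$ in (a). The loss comes from the exponent $1-1/(2t)$ in Property 3, and we have not removed it. The lower bound is asymptotic, and its constants are far from practical. It concerns the maximum norm on the features and makes no claim about other norms on $\mathbb R^m$.

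## VI. Conclusion

In the $\ell_1$ and $\ell_2$ norms, sparse inputs admit robust and discriminative features of nearly linear width and constant distortion. We have shown that in the maximum norm they do not, for any architecture. The unavoidable loss grows very slowly. A sign splitter followed by $O(\log\log k)$ pooling blocks attains it up to a factor $\log\log\log k$, and the resulting features can be decoded by a Lipschitz ReLU network.
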